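# Instance-Optimal Entropy Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional bandits whose arms emit symbols from a large alphabet. The goal is to find the arm of highest Shannon entropy, or of highest Rényi entropy of any order $\alpha>1/2$. We give one algorithm that pays only for the estimation bias that is unavoidable on the instance at hand. Its confidence bounds are as tight as those of any label-invariant procedure, even one designed for the true distribution, at the price of a *constant* factor in sample size. The comparison is exact when the symbol probabilities are visibly unequal. Otherwise it holds up to an additive term, which is $O(N^{-1/2})$ for Shannon entropy with $N$ samples. Apart from an explicit warm-up cost, the algorithm matches the best policy tailored to the instance, up to the logarithmic factor familiar from bandits with mean rewards.

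## 1 Introduction

In best-arm identification, a learner draws samples from $K$ unknown distributions and has to name the best one. When "best" refers to the mean, the cost of each instance is well understood: an arm with gap $\gamma_i$ needs about $\gamma_i^{-2}$ pulls. Tran-Thanh and Yu (2014) proposed ranking the arms by other functionals, among them the Shannon and Rényi entropies used in language processing. They identified bias as the obstacle, and bounded the error of an elimination method in terms of the bias and variance of a given estimator.

This leaves open how many pulls an entropy bandit really needs. The gaps no longer determine the answer. On an alphabet of size $S$, certifying Shannon entropy to constant accuracy takes about $S/\log S$ samples for some distributions and polynomially fewer for others. A policy designed for one instance can use whichever statistic certifies that instance fastest. A general policy has to find that statistic from the data.

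We show that finding it costs only a constant factor. Logarithms matter here: in the worst case the plug-in estimator is already within a factor $\log S$ of optimal, so a guarantee that loses logarithms need not improve on it.

The paper makes three contributions.

- We construct confidence bounds for Shannon and Rényi entropy whose endpoints each compete, at every distribution, with the best possible endpoint (Theorem 2).
- We turn them into a bandit algorithm and compare it with every correct policy on the same instance (Lemma 1 and Theorem 3).
- We derive an exponentially small recommendation error under a fixed budget (Corollary 4).

Section 3 gives the model and the algorithm, and Section 4 the analysis. Section 5 treats particular families of arms, and Section 6 lists what remains open.

## 2 Related work

For means, elimination algorithms go back to Even-Dar et al. (2002). Comparison with policies that know the instance up to a permutation is studied by Chen et al. (2017) and Aronow et al. (2026). For other functionals, Wang and Chen (2021) assume a Lipschitz condition. Weinberger and Yemini (2022) minimise regret with entropy rewards, using plug-in estimates with allowances for their bias.

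The worst-case cost of estimating Shannon entropy was found by Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016). For Rényi entropy, see Acharya et al. (2017) and Wang (2026). Han et al. (2015) adapt to classes of bounded entropy. Hao and Orlitsky (2020) compete at each distribution with the plug-in estimator run on a larger sample. Our competitor is an arbitrary label-invariant procedure.

That benchmark comes from competitive testing, where a polynomial loss can be unavoidable (Acharya et al., 2012). Blanc et al. (2025) achieve a polylogarithmic loss for uniformity testing and ask about entropy. Theorem 2 gives a constant loss for entropy, subject to the additive term stated there.

Several of our tools are classical. The base estimator is that of Grassberger (1988). Bounding the contribution of unseen symbols by a moment problem or linear program goes back to Harris (1959) and Efron and Thisted (1976), and is central to Valiant and Valiant (2011). Lemma 8 is a variant of Markov's theorem on moments in a parallelepiped (Krein and Nudelman, 1977). The use of Roos's (1999) Poisson approximation for lower bounds follows Valiant (2011). The new step is to convert the solution of the program into a lower bound at the very distribution that produced the data.

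## 3 The Entropy Bandit Model

There are $K\ge2$ arms. Arm $i$ emits independent symbols from an unknown distribution $F_i$ on $\{1,\dots,S\}$, where $S\ge2$ is known. Fix $\alpha>1/2$ and put
$$g(z)=\frac{z^\alpha}{\alpha(1-\alpha)}\quad(\alpha\ne1),\qquad g(z)=-z\log z\quad(\alpha=1).$$
Thus $g''(z)=-z^{\alpha-2}$. For a nonnegative vector $x$, let $G(x)=\sum_vg(x_v)$. On distributions, $G$ is the Shannon entropy if $\alpha=1$, and is an increasing function of the Rényi entropy of order $\alpha$ otherwise.

Write $G_i=G(F_i)$. The instance under study has a unique best arm $i^*$. The gaps are $\gamma_i=G_{i^*}-G_i$ for $i\neq i^*$, and $\gamma_{i^*}=\min_{i\ne i^*}\gamma_i$.

A policy is *$\delta$-correct* if, on every instance, it stops and recommends a non-optimal arm with probability at most $\delta$. Its total number of pulls is $\tau$. For a policy with budget $T$, we write $e_r(T)$ for the probability of not recommending $i^*$.

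Relabel the symbols of each arm by an independent uniform permutation, which changes no $G_i$. Let $\mathrm{OPT}$ be the infimum of $\mathbb E\tau$ on the relabelled instance over all $0.1$-correct policies. The competing policy may therefore be designed with full knowledge of $F_1,\dots,F_K$, except for the names of the symbols.

### 3.1 The Unseen Bounds Algorithm

For integers $y\ge1$, let
$$h(y)=\frac{\Gamma(y)}{\alpha(1-\alpha)\Gamma(y+1-\alpha)}\quad(\alpha\neq1),\qquad h(y)=-\frac{\Gamma'(y)}{\Gamma(y)}\quad(\alpha=1),$$
where $1/\Gamma$ vanishes at the poles of $\Gamma$. Any expression of the form $y\cdot(\dots)$ is read as $0$ at $y=0$. Put
$$f(z)=c_\alpha\int_0^\infty(1-e^{-uz})(1+u)^{-\alpha-1}du,\qquad c_\alpha=1/\Gamma(2-\alpha).$$
For $Y\sim\mathrm{Poi}(z)$ we have the following identity, verified in the appendix:
$$g(z)=\mathbb E[Yh(Y)]+e^{-z}f(z).\tag{1}$$
We estimate the first term without bias and bracket the second by a moment problem. For a nonnegative measure $\nu$, write $m_k(\nu)=\int z^k/k!\,d\nu$. Below, $A$ and $N_0$ are large constants depending only on $\alpha$.

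**Procedure Interval$(N)$**, for an arm with distribution $P$.

1. Draw $M\sim\mathrm{Poi}(N)$. If $M=0$ or $M>2N$, return the whole range of $G$. Otherwise take $M$ samples. Let $Y_v$ be the count of symbol $v$, and let $\Phi_k=\#\{v:Y_v=k\}$ for $k\geq0$.
2. Compute $\hat a=M^{-1}\sum_vY_vh(Y_v)$ and $\hat V=\sum_vY_v[(h(Y_v)-\hat a)^2+Y_v^{2\alpha-2}]$.
3. With $J=\lceil\log_2N\rceil$, let $\mathcal B$ be the set of measures $\nu$ on $[0,N]$ with $m_1(\nu)\le N$ and
$$\big|\sqrt{m_k(\nu)}-\sqrt{\Phi_k}\big|\le A2^k\quad(0\le k\le J),\qquad\big|\sqrt{N-m_1(\nu)}-\sqrt{M-\Phi_1}\big|\le A.$$
If $\mathcal B$ is empty, return the whole range of $G$.
4. As an interval for $G(NP)$, take
$$\Big[N\hat a+\min_{\nu\in\mathcal B}\int f\,d\nu-A\sqrt{\hat V},\ \ N\hat a+\max_{\nu\in\mathcal B}\int f\,d\nu+A\sqrt{\hat V}\Big].$$
5. Convert it using $G(NP)=N^\alpha G(P)$, or $G(NP)=N(G(P)-\log N)$ if $\alpha=1$. Clip it to the range of $G$ on distributions, and return the result $[L,U]$.

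**Algorithm 1 (Unseen Bounds)**, with input $\delta$.

1. The pulls of each arm feed its own sequence of levels $j=0,1,\dots$. Level $j$ consists of $2\lceil2\log(K(j+2)^2/\delta)\rceil+1$ runs of Interval$(N_j)$, where $N_j=2^jN_0$. Each run is allotted $2N_j$ fresh pulls.
2. Let $L_i$ and $U_i$ be the medians of the endpoints at the last completed level of arm $i$. Initially they are $-\infty$ and $+\infty$.
3. If some arm $i$ has $L_i\ge U_{i'}$ for all $i'\ne i$, recommend it. Otherwise pull once each of the two arms with the largest $U_i$, and repeat.

The sampling rule is similar to LUCB (Kalyanakrishnan et al., 2012).

## 4 Performance Analysis

We first describe what no procedure can rule out. The *profile* of a sample is $(\Phi_k)_{k\ge1}$.

**Definition 1 (Mimicking prior).** A prior $\Pi$ over distributions on $\{1,\dots,S\}$ *mimics $P$ for $n$ draws* if the following two laws are within $0.1$ in total variation: the profile of $\lfloor n\rfloor$ draws from $P$, and the profile of $\lfloor n\rfloor$ draws from a single $Q\sim\Pi$. Let
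$$G_n^+(P)=\sup\{\theta:\text{some prior on }\{G\ge\theta\}\text{ mimics }P\text{ for }n\text{ draws}\},$$
$$G_n^-(P)=\inf\{\theta:\text{some prior on }\{G\le\theta\}\text{ mimics }P\text{ for }n\text{ draws}\}.$$

The interval $[G_n^-(P),G_n^+(P)]$ contains $G(P)$ and shrinks as $n$ grows. Any label-invariant upper confidence bound with $n$ draws and coverage $0.9$ is at least $G_n^+(P)$ with probability at least $0.8$ under $P$. The analogous statement holds for lower bounds. These quantities constrain adaptive policies too.

**Lemma 1 (Lower bound).** *Suppose a $0.1$-correct policy pulls arm $i$ an expected $t_i<\infty$ times on the relabelled instance. Then $n_i=10t_i$ satisfy*
$$G^-_{n_{i^*}}(F_{i^*})-G^+_{n_i}(F_i)\ge0\qquad\text{for all }i\ne i^*.\tag{2}$$

**Definition 2 (Spread).** For $X\sim P$, let $\bar p=\max(p_X,1/N)$, and put
$$\sigma_N(P)^2=\operatorname{Var}g'(\bar p),\qquad w_N(P)^2=\mathbb E\,\bar p^{\,2\alpha-2}.$$
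We call $P$ *$\kappa$-spread at $N$* if $\sigma_N(P)\ge\kappa w_N(P)$. Let $n_\kappa(P)\in[2,\infty]$ be the least integer $n\ge2$ such that this holds for all $N\ge n$.

For Shannon entropy, $w_N=1$, and the condition says that the truncated self-information $-\log\bar p$ has standard deviation at least $\kappa$.

**Theorem 2 (Instance-optimal confidence bounds).** *For all $S$, $P$ and $N\ge N_0$, there is an event of probability at least $0.9$ on which Interval$(N)$ satisfies $L\le G(P)\le U$. For each $\kappa\in(0,1]$ there are $c,C>0$, depending only on $\alpha$ and $\kappa$, such that on the same event, if $N\ge C$,*
$$G^-_{cN}(P)-\varepsilon_N\ \le\ L\ \le\ U\ \le\ G^+_{cN}(P)+\varepsilon_N.$$
*Here $\varepsilon_N=0$ if $P$ is $\kappa$-spread at $N$, and $\varepsilon_N=Cw_N(P)/\sqrt N$ otherwise.*

The proof is in the appendix. The unknown in the moment problem is the expected histogram of the symbols missing from the sample. We delete such symbols from $P$ and replace them by symbols drawn from an optimal solution. With $cN$ draws the replacement cannot be detected. One solution is optimal for all the functions $1-e^{-uz}$ at once, and this forces the replacement to move $G$ as far as the program allowed for, up to sampling noise. When $P$ is spread, a small tilt of the probabilities recovers the noise as well.

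**Theorem 3 (Main result).** *Algorithm 1 is $\delta$-correct. With probability at least $1-\delta$, it recommends $i^*$ after*
$$\tau\le CB\log\frac{K\log B}{\delta}$$
*pulls, for each of the following choices of $B$.*

*(a) For any $\kappa\in(0,1]$, with $C=C(\alpha,\kappa)$,*
$$B=\mathrm{OPT}+\sum_in_\kappa(F_i).$$

*(b) Let $\eta>0$, and let $n_1,\dots,n_K$ satisfy (2) with $\eta\gamma_i$ in place of $0$. Let $s_i$ be the least integer $n\ge2$ with $w_n(F_i)/\sqrt n\le\eta\gamma_i$. Then, with $C=C(\alpha)$,*
$$B=\sum_i(n_i+s_i).$$

The algorithm is told neither $\kappa$ nor $\eta$. Part (b) needs no spread. For Shannon entropy it matches the constraint of Lemma 1 up to the margin $\eta\gamma_i$ and an extra cost of $2+(\eta\gamma_i)^{-2}$ per arm.

**Corollary 4 (Recommendation error).** *There is a fixed-budget policy such that, for $B$ as in Theorem 3 and $T/\log T\ge CB\log(K\log B)$,*
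$$e_r(T)\le2\exp\Big(-\frac{T}{CB\log T}\Big).$$

*Proof of Theorem 3.* By Hoeffding's inequality, the event of Theorem 2 holds in more than half of the runs of level $j$ of a given arm, except with probability $\delta/(K(j+2)^2)$. So, with probability at least $1-\delta$, the medians obey Theorem 2 for all arms and levels. We work on this event. All intervals are valid on it, which gives $\delta$-correctness.

We next find a threshold $\theta<G_{i^*}$ and sizes $N^{(i)}$ with the following property. Call arm $i$ *settled* once it has completed a level with $N_j\ge N^{(i)}$. Then a settled arm $i\ne i^*$ has $U_i\le\theta$, and a settled $i^*$ has $L_{i^*}\ge\theta$.

For (a), Lemma 1 gives numbers $n_i$ satisfying (2) with $\sum n_i\le10\,\mathrm{OPT}+1$. Take $N^{(i)}=C(n_i+n_\kappa(F_i))$ and $\theta=G^-_{n_{i^*}}(F_{i^*})$, and apply Theorem 2. The distribution $F_{i^*}$ is not a point mass, so by strict concavity an arbitrarily small perturbation lowers its value. Hence $\theta<G_{i^*}$.

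For (b), use $\kappa=1$, and take $N^{(i)}=C(n_i+s_i)$ and $\theta=G^-_{n_{i^*}}(F_{i^*})-\eta\gamma_{i^*}/2$. Multiplying $N$ by $\lambda\ge1$ divides $w_N^2/N$ by at least $\lambda^{\min(1,2\alpha-1)}$. Thus $\varepsilon_N\le\eta\gamma_i/2$ for arm $i$ when $N\ge N^{(i)}$, and the property follows.

Suppose that both arms with the largest upper bounds are settled. One of them is suboptimal, so its upper bound is at most $\theta$, and so are those of all arms outside the pair. Since $U_{i^*}\ge G_{i^*}>\theta$, the other is $i^*$. Then $L_{i^*}\ge\theta$, and the algorithm stops.

Every step therefore pulls an unsettled arm. Settling arm $i$ takes $O(N^{(i)}\log(K\log N^{(i)}/\delta))$ pulls. Summing over the arms gives the bound. ∎

*Proof of Corollary 4.* We use the reduction of Balagopalan et al. (2026). Let $R=\lceil\log_2T\rceil$. For $l=1,\dots,R$, run Algorithm 1 with $\delta_l=\exp(-2^l)$ for at most $T/R$ pulls. Return the answer of the largest $l$ whose run stopped, or any arm if none did. By Theorem 3, there is an $l_0$ with $2^{l_0}\ge T/(CB\log T)$ whose run stops correctly with probability at least $1-\delta_{l_0}$. The error is at most $\sum_{l\ge l_0}\delta_l\le2\delta_{l_0}$. ∎

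## 5 Particular Families of Arms

### 5.1 Arms with a Frequent Symbol

The warm-up cost in Theorem 3(a) disappears under a mild condition. It holds, for example, for Zipf laws of any fixed exponent above one, whatever the alphabet size. It places no restriction on the shape of the tail, which is where the bias arises.

**Corollary 5.** *Suppose each arm has a symbol of probability at least $c_0$, and gives mass at least $c_0$ to symbols at most half as likely as that one. Then, with probability at least $1-\delta$,*
$$\tau\le C(\alpha,c_0)\cdot\mathrm{OPT}\cdot\log\frac{K\log(3+\mathrm{OPT})}{\delta}.$$

*Proof.* For $N\ge2/c_0$, the values of $g'(\bar p)$ on the two groups of symbols differ by at least a constant, so $\sigma_N$ is bounded below. For $\alpha=1$ we have $w_N=1$. Otherwise $w_N$ is a constant multiple of the $L^2$ norm of $g'(\bar p)$. This norm is $O(1+\sigma_N)$, because $g'(\bar p)$ is bounded on an event of probability at least $c_0$. Hence $n_\kappa(F_i)\le\lceil2/c_0\rceil$ for some $\kappa=\kappa(\alpha,c_0)$.

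If $n_i<1$, then $G^+_{n_i}(F_i)$ is the maximum of $G$, which violates (2). So $\mathrm{OPT}\ge(K-1)/10$, and Theorem 3(a) gives the claim. ∎

### 5.2 Shannon Entropy

The algorithm uses no polynomial approximation. It nevertheless inherits the worst-case rate that such approximation achieves, and it is polynomially faster on simpler instances.

**Corollary 6.** *Let $\alpha=1$. On every instance, Theorem 3(b) applies with*
$$B=O\Big(\sum_i\frac{S}{\min(\gamma_i,1)\log S}+\frac{\log^2S}{\gamma_i^2}\Big).$$
*If each arm is uniform on at least $S/4$ symbols and all gaps are at least $\gamma$, it applies with $B=O_\gamma(KS^{2/3})$.*

*Proof.* Take $\eta=1/2$. It suffices to choose $n_i$ so that $G^\pm_{n_i}(F_i)$ are within $\gamma_i/4$ of $G_i$.

For $n\ge CS/\log S$, Wu and Yang (2016) give an estimator whose mean squared error is $O((S/(n\log S))^2+\log^2S/n)$ at every distribution. After a random relabelling, its law is determined by that of the profile. By Chebyshev's inequality, $|G_n^\pm(P)-G(P)|$ is at most a constant times the square root of this error. This proves the first claim.

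For the second, let $P$ be uniform on $m\ge S/4$ symbols. For $k=2,3$, the number of $k$-tuples of equal draws from a distribution $Q$ has mean $\mu=\binom nk\sum q_v^k$ and variance $O(\mu+\mu^{2-1/k})$. So for $n=C_\epsilon S^{2/3}$, any prior mimicking $P$ gives positive mass to distributions with $m\sum q_v^2$ and $m^2\sum q_v^3$ both within $\epsilon$ of $1$. These satisfy $\sum q_v(mq_v-1)^2\le3\epsilon$. The inequality $|\log z|\le|z-1|/\sqrt z$ and Cauchy–Schwarz give $|G(Q)-\log m|\le\sqrt{3\epsilon S/m}$. Take $\epsilon=\gamma^2/192$. ∎

## 6 Conclusions

One moment problem with $O(\log N)$ constraints captures the unavoidable bias of Shannon and Rényi entropy at each distribution, up to a constant factor in sample size. This yields a bandit algorithm that competes with policies tailored to the instance.

Several questions remain.

- For arms that are nearly flat at resolution $1/N$, we prove the comparison only with the term $\varepsilon_N$, or with the margin of Theorem 3(b).
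- Orders $\alpha\le1/2$ are not covered.
- We have not determined how much of the factor $\log(K\log B/\delta)$ is necessary.
- Our benchmark relabels each arm separately. A competitor that knows how the labels of different arms correspond might use one arm to certify another.

## A Appendix: Proofs

*Proof of (1).* For non-integer $\alpha$, the series for the incomplete gamma function (DLMF 8.7.1) gives
$$e^{-z}\sum_{y\ge0}\frac{z^y}{\Gamma(y+1-\alpha)}=z^\alpha-\frac1{\Gamma(-\alpha)}\int_1^\infty e^{-uz}u^{-\alpha-1}du.$$
Divide by $\alpha(1-\alpha)$. The left side becomes $\mathbb E[Yh(Y)]+e^{-z}c_\alpha/\alpha$. The right side becomes $g(z)+c_\alpha e^{-z}\int_0^\infty e^{-uz}(1+u)^{-\alpha-1}du$. This is (1). For integers $\alpha\ge2$, (1) is the formula for factorial moments. For $\alpha=1$, subtract $z/(\alpha(1-\alpha))$ from both sides of (1) and let $\alpha\to1$. ∎

*Proof of Lemma 1.* After a uniform relabelling, a sample is uniform over the sequences with its profile, whatever the distribution. So two relabelled samples are exactly as close in total variation as their profiles.

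Suppose (2) fails for $i$. Then there are $\theta<\theta'$, a prior on $\{G\le\theta\}$ mimicking $F_{i^*}$ for $n_{i^*}$ draws, and a prior on $\{G\ge\theta'\}$ mimicking $F_i$ for $n_i$ draws. Consider the event that the policy recommends $i^*$ after at most $n_{i^*}$ and $n_i$ pulls of these two arms. By correctness and Markov's inequality, it has probability at least $0.7$.

Now draw the two arms independently from the priors, and relabel them. The event still has probability at least $0.5$, although $i^*$ is never optimal. This contradicts $0.1$-correctness. ∎

### Notation for Theorem 2

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$, unless stated otherwise. The notation $o(\cdot)$ refers to $N\to\infty$, uniformly in $S$ and $P$. We take $N$ large throughout. Put
$$x_v=Np_v,\qquad\nu_P=\sum_ve^{-x_v}\delta_{x_v},\qquad\varphi_k=m_k(\nu_P),\qquad\rho=N-\varphi_1=\sum_vx_v(1-e^{-x_v}).$$
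We analyse independent counts $Y_v\sim\mathrm{Poi}(x_v)$, which agree with those of the procedure when $0<M\le2N$. Then $\mathbb E\Phi_k=\varphi_k$. With $a=N^{-1}\mathbb E\sum_vY_vh(Y_v)$, identity (1) gives
$$G(x)=Na+\int f\,d\nu_P.\tag{3}$$

Let $\ell(z)=g'(1)-g'(z\vee1)=\int_1^{z\vee1}y^{\alpha-2}dy$, and define
$$D(x)=\min_b\sum_vx_v(\ell(x_v)-b)^2,\qquad W=\sum_vx_v(x_v\vee1)^{2\alpha-2},\qquad V=D(x)+W.$$
Write $\bar\ell$ for the minimising $b$. We have $D(x)=N^{2\alpha-1}\sigma_N^2$ and $W=N^{2\alpha-1}w_N^2$. Thus $P$ is $\kappa$-spread when $D(x)\ge\kappa^2W$, and an error $\sqrt W$ in $G(x)$ is an error $w_N/\sqrt N$ in $G(P)$. Also,
$$W\ge N^{\min(1,2\alpha-1)},\qquad\max_v\big[\ell(x_v)+(x_v\vee1)^{\alpha-1}\big]=o(\sqrt W).\tag{4}$$
Indeed, the maximum is at most $1+\log N$ if $\alpha\le1$, and is $O(W^{(\alpha-1)/(2\alpha-1)})$ if $\alpha>1$.

Finally, put
$$\omega_k=\sum_ve^{-x_v/4}\frac{x_v^k}{k!},\qquad\Psi=1+\sum_vx_ve^{-x_v/8},\qquad r=\lfloor\alpha\rfloor+1,\qquad u_0=\frac1{32}.$$
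Then $\Psi\lesssim\min(N,W)$ and $\varphi_2\le\rho$. For each fixed $k\ge1$, we have $\varphi_k\le\omega_k\lesssim\Psi$.

**Lemma 7 (Good event).** *With probability at least $0.9$, we have $0<M\le2N$, $\nu_P\in\mathcal B$, and $N|\hat a-a|\le A\sqrt{\hat V}\lesssim\sqrt V$.*

*Proof.* We use three standard facts about $Y\sim\mathrm{Poi}(z)$, the last for each fixed real $\beta$:
$$\mathbb E[Yb(Y)]=z\,\mathbb Eb(Y+1),\qquad\operatorname{Var}b(Y)\le z\,\mathbb E(b(Y+1)-b(Y))^2,\qquad\mathbb E(1+Y)^\beta\asymp(z\vee1)^\beta.$$

We have $\operatorname{Var}\Phi_k\le\varphi_k$. The variable $M-\Phi_1=\sum_vY_v1\{Y_v\ge2\}$ has mean $\rho$ and variance at most $4\rho$. Since $\mathbb E(\sqrt Z-\sqrt{\mathbb EZ})^2\le\operatorname{Var}Z/\mathbb EZ$ for $Z\geq0$, a union bound gives $\mathbb P(\nu_P\notin\mathcal B)\le6/A^2$.

Next, $h(y+1)-h(y)=-\Gamma(y)/(\alpha\Gamma(y+2-\alpha))=O(y^{\alpha-2})$. Moreover,
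$$\|h(Y+1)-g'(z\vee1)\|_4\lesssim(z\vee1)^{\alpha-1}.$$
For $\alpha\ne1$ this holds for each of the two terms separately. For $\alpha=1$ it follows from $h(y)=-\log y+O(1)$ and $|\log y|\le y+1/y$. Averaging over $v$ gives $a=g'(1)-\bar\ell+O(\sqrt{W/N})$, so
$$\|h(Y_v+1)-a+\ell(x_v)-\bar\ell\|_4\lesssim(x_v\vee1)^{\alpha-1}+\sqrt{W/N}.\tag{5}$$
Let $d_v$ be the right side of (5) plus $|\ell(x_v)-\bar\ell|$. Then $\sum x_vd_v^2\lesssim V$, and $\max d_v^2=o(V)$ by (4).

Consider
$$T_1=\sum_vY_v(h(Y_v)-a),\qquad T_2=\sum_vY_v[(h(Y_v)-a)^2+Y_v^{2\alpha-2}].$$
The three facts and (5) give
$$\mathbb ET_1=0,\qquad\operatorname{Var}T_1\lesssim V,\qquad\mathbb ET_2\asymp V,\qquad\operatorname{Var}T_2\lesssim\sum x_vd_v^4=o(V^2).$$
With probability at least $0.95$, therefore, $N/2\le M\le2N$, $|T_1|\lesssim\sqrt V$ and $T_2\asymp V$. Since $\hat a-a=T_1/M$ and $\hat V=T_2-T_1^2/M$, it remains to take $A$ large. ∎

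By (3), the interval contains $G(P)$ on this event. We now fix a sample in the event and construct mimicking priors. Write $\xi_u(z)=1-e^{-uz}$.

**Lemma 8 (Simultaneous extremals).** *Let $\mathcal B=\{\nu\text{ on }[0,N]:a_k\le m_k(\nu)\le b_k,\ 0\le k\le J\}$ be nonempty, with finite endpoints. Then one member of $\mathcal B$ maximises $\int\xi_u\,d\nu$ for all $u>0$ at once, and one member minimises it for all $u>0$ at once.*

*Proof.* We first count zeros, with multiplicity. If $\phi$ is completely monotone and nonconstant, and the polynomial $q$ has $j$ monomials, then $\phi+q$ has at most $j$ positive zeros. This follows by induction on $j$: divide by the lowest power of $z$ in $q$, differentiate, change sign, and apply Rolle's theorem. Consequently:

(Z) *If a polynomial $\pi$ has $j$ monomials, then $\pi-\xi_u$ has at most $j$ positive zeros.*

If $\pi(0)\ne0$, use $\phi=e^{-uz}$. If $\pi(0)=0$, divide by $z$ and use $\phi=\xi_u(z)/z=\int_0^ue^{-sz}ds$.

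Replace $[0,N]$ by $I=[\epsilon,N]$, and widen each constraint by $(b_0+1)\epsilon$ on both sides. The image of any member of $\mathcal B$ under $z\mapsto z\vee\epsilon$ satisfies the new constraints strictly. As $\epsilon\to0$, any weak limit point of simultaneous extremals for the new problem is one for $\mathcal B$. So it suffices to treat the new problem, whose endpoints we again call $a_k,b_k$. We treat the maximum, as the minimum is symmetric.

Let $\nu$ be a maximiser for $u=1$. The dual problem minimises $\sum_k\max(\pi_ka_k,\pi_kb_k)$ over polynomials $\pi=\sum_{k\le J}\pi_kz^k/k!$ with $\pi\ge\xi_1$ on $I$. By strict feasibility there is no duality gap, and the dual optimal set is nonempty and compact. A feasible $\pi$ is optimal exactly when

- $\pi=\xi_1$ on the support of $\nu$;
- $m_k(\nu)=b_k$ whenever $\pi_k>0$, and $m_k(\nu)=a_k$ whenever $\pi_k<0$.

Take an extreme point $\pi$ of the optimal set. Let $j$ be its number of monomials, and let $Z$ be the multiset of zeros of $\pi-\xi_1$ in $I$. If $|Z|<j$, some nonzero $q$ in the span of the same monomials vanishes on $Z$. Then $q/(\pi-\xi_1)$ is bounded on $I$, so $\pi\pm sq$ are both optimal for small $s$, a contradiction. By (Z), $|Z|=j$.

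For each $u>0$, let $\pi^u$ be the combination of these $j$ monomials that interpolates $\xi_u$ on $Z$. By Descartes' rule of signs it exists and is unique, and it is continuous in $u$. By (Z), none of its $j$ coefficients vanishes, and $\pi^u-\xi_u$ has no positive zeros beyond the multiset $Z$.

Hence the coefficients keep their signs as $u$ varies. So does the function $(\pi^u-\xi_u)(z)/\prod_{y\in Z}(z-y)$, which is continuous in $(z,u)$ and never zero. Thus $\pi^u\ge\xi_u$ on $I$, and $\pi^u$ meets both optimality conditions with the same $\nu$. So $\nu$ is a maximiser for every $u$. ∎

**Lemma 9 (Replacement measure).** *There is a measure $\nu^*$ with the following properties.*

*(a) Either $\nu^*=0$ or $m_0(\nu^*)\le\varphi_0-100\sqrt{\varphi_0}$.*

*(b) $|m_1(\nu^*)-\varphi_1|\lesssim1+\sqrt\rho$, $\ m_2(\nu^*)\lesssim1+\rho$, and $m_J(\nu^*)+\varphi_J\lesssim4^J$.*

*(c) For $1\le k\le J$ and $0\le u\le u_0$, the quantity $\Delta_k(u)=\int e^{-uz}\frac{z^k}{k!}\,d(\nu^*-\nu_P)$ satisfies $|\Delta_k(u)|\lesssim8^k(1+\sqrt{\omega_k})$.*

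*(d) $\int g\,d(\nu^*-\nu_P)\ge\max_{\nu\in\mathcal B}\int f\,d(\nu-\nu_P)-O(\sqrt\Psi)$.*

*There is also a measure with (a)–(c) and $\int g\,d(\nu^*-\nu_P)\le\min_{\nu\in\mathcal B}\int f\,d(\nu-\nu_P)+O(\sqrt\Psi)$.*

*Proof.* The two cases are symmetric. By Lemma 8, choose $\nu\in\mathcal B$ that maximises $c_\alpha\int\xi_u\,d\nu$ for all $u$. It maximises $\int f\,d\nu$. Since $\nu_P\in\mathcal B$,
$$c_\alpha\int\xi_u\,d(\nu-\nu_P)\ge0\qquad\text{for all }u>0.\tag{6}$$
Membership of both measures in $\mathcal B$ also gives
$$|m_j(\nu)-\varphi_j|\lesssim4^j(1+\sqrt{\varphi_j}),\qquad m_j(\nu)\lesssim\varphi_j+4^j,\qquad|m_1(\nu)-\varphi_1|\lesssim1+\sqrt\rho.$$

Set $\nu^*=(1-\lambda)\nu$, where $\lambda=\min(1,C_1/\sqrt{\varphi_0})$. For a large constant $C_1$, (a) holds. Since $\lambda^2m_0(\nu)\lesssim1$, Cauchy–Schwarz gives, for any function $b$,
$$\Big|\int b\,d(\nu-\nu^*)\Big|\lesssim\Big(\int b^2d\nu\Big)^{1/2}.\tag{7}$$
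Property (b) follows, using $b(z)=z$, $\varphi_2\le\rho$ and $\varphi_J\le N\le2^J$.

Similarly, $z^j/j!\le2^je^{z/2}$ gives $(\lambda\varphi_j)^2\lesssim2^j\sum_ve^{-x_v/2}x_v^j/j!$. For $k\le j$, this last sum lies between $\varphi_j$ and $4^{j-k}\omega_k$. So for both $\mu=\nu$ and $\mu=\nu^*$,
$$|m_j(\mu)-\varphi_j|\lesssim4^j\big(1+2^{j-k}\sqrt{\omega_k}\big)\qquad(1\le k\le j\le J).\tag{8}$$
By Taylor's theorem,
$$e^{-uz}\frac{z^k}{k!}=\sum_{j=k}^{J-1}(-u)^{j-k}\binom jk\frac{z^j}{j!}+\text{a remainder of size at most }u^{J-k}\binom Jk\frac{z^J}{J!}.$$
With (8) and (b), this gives $|\Delta_k(u)|\lesssim8^k(1+\sqrt{\omega_k})\sum_{i\ge0}(16u)^i$, which is (c).

For (d), define $\zeta$ by
$$g(z)-f(z)=c_\alpha\int_{u_0}^\infty\xi_u(z)\big[u^{-\alpha-1}-(1+u)^{-\alpha-1}\big]du+\zeta(z).$$
The bracket is positive. By (6), the first term on the right has nonnegative integral against $\nu-\nu_P$.

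To handle $\zeta$, note that $g^{(r)}(z)=(-1)^{r-1}c_\alpha\int_0^\infty u^{r-\alpha-1}e^{-uz}du$. Hence
$$\zeta^{(r)}(z)=(-1)^{r-1}c_\alpha\int_0^{u_0}e^{-uz}u^r\big[u^{-\alpha-1}-(1+u)^{-\alpha-1}\big]du.$$
So $\zeta$ is smooth on $[0,\infty)$, with $\zeta(0)=0$. We have $|\zeta^{(j)}(0)|\lesssim u_0^j$ for all $j\ge1$, and $|\zeta^{(J)}|\lesssim u_0^J$ everywhere. Taylor's theorem and (8) with $k=1$ give
$$\Big|\int\zeta\,d(\nu-\nu_P)\Big|\lesssim\sqrt\Psi\sum_{j\ge1}(8u_0)^j\lesssim\sqrt\Psi.$$
This proves (d) with $\nu$ in place of $\nu^*$. Finally, $g(z)^2\lesssim z+z^{2r}$ because $\alpha>1/2$. By (7), passing to $\nu^*$ costs $O(\sqrt\Psi)$. ∎

Form a random list $x'$ as follows. Delete each entry $x_v$ independently with probability $e^{-x_v}$. Then insert the points of an independent Poisson process with intensity $\nu^*$. The *$t$-profile* of a list is the profile of independent Poisson counts whose means are $t$ times its entries.

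**Lemma 10 (The replacement is undetectable).** *For $t\le1/256$, the law of the $t$-profile of $x'$, averaged over $x'$, is within $O(\sqrt t)$ in total variation of that of $x$.*

*Proof.* We use the theorem of Roos (1999). If independent variables take the value $k\ge1$ with probabilities $q_{vk}$, and are $0$ otherwise, then their profile is within $C\sum_k(\sum_vq_{vk}^2)/(\sum_vq_{vk})$ in total variation of independent Poisson variables with the same means. Here $C$ is absolute, and countably many $k$ are covered by taking limits. We also use the standard bound
$$d_{TV}(\mathrm{Poi}(\mu),\mathrm{Poi}(\mu'))\le|\mu-\mu'|\min(1,\mu^{-1/2}).\tag{9}$$

Call each symbol $v$ *quiet*, independently, with probability $e^{-x_v/8}$. For $k\ge1$, put
$$q_{vk}=e^{-x_v/8}\frac{(tx_v)^k}{k!}\le(8t)^k,\qquad q'_{vk}=q_{vk}\big(1-e^{-(3/4+t)x_v}\big).$$
The numbers $e^{-tx_v}(tx_v)^k/k!-e^{-x_v/8}q_{vk}$ are nonnegative, and their sum over $k\geq1$ is at most $1-e^{-tx_v}\le1-e^{-x_v/8}$. So the count of $v$ under $x$ can be generated by using the probabilities $q_{vk}$ when $v$ is quiet, and some other law when it is not. The count after random deletion is generated by using $q'_{vk}$ when $v$ is quiet, and the *same* other law when it is not.

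Condition on the quiet set. By Roos's theorem, its profile under $q$ is within $O(t)$ of independent Poisson variables with means $\sum_{v\text{ quiet}}q_{vk}$. Over the choice of the quiet set, the $k$th mean has expectation $\Lambda_k=t^k\omega_k$ and variance at most $(8t)^k\Lambda_k$. By (9), replacing the means by $\Lambda_k$ costs at most $\sum_k(8t)^{k/2}=O(\sqrt t)$ on average. The same argument applies to $q'$, with means $\Lambda_k-\int e^{-tz}(tz)^k/k!\,d\nu_P$.

The inserted entries add independent Poisson variables with means $\int e^{-tz}(tz)^k/k!\,d\nu^*$. Up to $O(\sqrt t)$, each profile is therefore a common vector plus independent Poisson variables. Their means are $\Lambda_k$ for $x$, and $\Lambda_k+t^k\Delta_k(t)$ for $x'$.

For $k\le J$, Lemma 9(c) gives $|t^k\Delta_k(t)|\lesssim(8t)^k+(8\sqrt t)^k\sqrt{\Lambda_k}$. By (9), these coordinates cost $O(\sqrt t)$ in total. Since $\mathbb P(\mathrm{Poi}(\mu)\ge J)\le\mu^J/J!$, the remaining coordinates cost at most $t^J(m_J(\nu^*)+\varphi_J)\lesssim(4t)^J$. ∎

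### Proof of Theorem 2

Let $\tilde L$ and $\tilde U$ be the endpoints in step 4 of the procedure. Steps 1–4 below are written for $\tilde U$. For $\tilde L$, use the second measure of Lemma 9 and reverse the inequalities on $G$. Let $\rho_0$ be a large constant depending on $\alpha$ and $\kappa$. Steps 2–4 assume $\rho\ge\rho_0$, and Step 5 treats the other case.

**Step 1: a typical replacement.** For any function $b$, the sum $\sum b(x'_v)$ has mean $\sum b(x_v)+\int b\,d(\nu^*-\nu_P)$ and variance at most $\int b^2d(\nu^*+\nu_P)$. Lemma 9(c) gives $|m_k(\nu^*)-\varphi_k|\lesssim\sqrt\Psi$, and hence $m_k(\nu^*)\lesssim\Psi$, for each fixed $k\ge1$. By Lemma 9 and the inequalities of Chebyshev and Markov, the following hold on an event $\mathcal E$ of probability at least $0.99$.

(i) The list $x'$ has at most $S$ entries.

(ii) For $b=g$ and for $b(z)=z\ell(z)^j$, $j=0,1,2$, the sum $\sum b(x'_v)$ is within $O(\sqrt\Psi)$ of its mean.

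(iii) $|\sum x'_v-N|\lesssim\min(\sqrt\Psi,1+\sqrt\rho)$, and the surviving entries of $x$ have sum $\rho+O(\sqrt\rho)$.

(iv) The inserted entries satisfy $\sum z^2\lesssim1+\rho$ and $\sum z^{4r}\lesssim\Psi$.

(v) The survivors satisfy $\sum(z|g'(z)|+z^\alpha)\lesssim\sqrt\rho\,(V+1_{\alpha=1}N\bar\ell^2)^{1/2}$.

For (i), if $\nu^*\neq0$, the number of insertions minus deletions has mean at most $-100\sqrt{\varphi_0}$ and variance at most $2\varphi_0$. For (v), bound the mean by Cauchy–Schwarz with weights $x_v(1-e^{-x_v})$, using
$$(1-e^{-z})(|g'(z)|+z^{\alpha-1})^2\lesssim(z\vee1)^{2\alpha-2}+1_{\alpha=1}\ell(z)^2.$$
On $\mathcal E$, combining (3), Lemma 7, Lemma 9(d) and (ii) gives
$$G(x')\ge\tilde U-O(\sqrt V).\tag{10}$$

**Step 2: normalisation.** On $\mathcal E$, multiply the survivors by the factor $1+\beta$ that makes the total exactly $N$. Call the new list $x''$. By (iii) and $\Psi+\rho\ge N$, we have $|\beta|\le1/2$ and
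$$\beta^2\rho\lesssim\min(\Psi,\rho)/\rho\le\min(1,2\Psi/N).$$
By (v), $|G(x'')-G(x')|^2\lesssim V+1_{\alpha=1}\Psi\bar\ell^2$.

For $\alpha=1$, sum the inequality $\bar\ell^2\le2(\ell(x_v)-\bar\ell)^2+2\ell(x_v)^2$ with weights $x_ve^{-x_v/8}$. Together with $\bar\ell\le\log N$, this gives $\Psi\bar\ell^2\lesssim V$. Hence (10) also holds for $x''$.

The rescaling changes the law of the Poisson counts by $O(\sqrt{t\beta^2\rho})=O(\sqrt t)$ in Hellinger distance, and so in total variation. Let $\Pi$ be the law of $x''/N$ given $\mathcal E$, padded with zeros to length $S$. By Lemma 10, the profiles of $\mathrm{Poi}(tN)$ draws under $P$ and under $\Pi$ are within $0.01+O(\sqrt t)$.

The sample size has the same law in both cases, and is at least $\lfloor tN/2\rfloor$ with probability at least $1/2$. Condition on this and subsample. For a small constant $t$, the profiles of any $n\le tN/2$ draws are then within $0.05$.

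If $P$ is not $\kappa$-spread, then $V\le2W$, and the theorem follows. In Steps 3 and 4, assume that $D(x)\ge\kappa^2W$.

**Step 3: the replacement is still spread.** For $y\ge1$ and $z\ge0$,
$$(\ell(z)-\ell(y))^2\gtrsim\ell(y)^2(1-z/y)^2e^{-u_0z}.\tag{11}$$
There are three cases.

- If $z\le1$, then $\ell(z)=0$ and the claim is immediate.
- If $z\ge1$ and $y\le2z$, then $|\ell(z)-\ell(y)|\ge|z-y|(2z)^{-2}$ and $\ell(y)\lesssim z^\alpha$.
- If $1\le z\le y/2$, then $\ell(y)-\ell(z)\gtrsim1/z$ and $\ell(z)\lesssim z^\alpha$. So $\ell(y)\lesssim z^{\alpha+1}(\ell(y)-\ell(z))$.

In the last two cases, the exponential absorbs the powers of $z$.

Let $b=\ell(y)$, with $y\ge1$, be the minimiser in $D(x')$. By (ii) and (iii), $0\le b\lesssim1+\bar\ell$. It follows that $(1+b)^2\sqrt\Psi=o(V)$. For $\alpha\le1$, use $\bar\ell\le\log N$, $\Psi\lesssim W$ and (4). For $\alpha>1$, use $1+\bar\ell^2\lesssim W/N$ and $\Psi\lesssim N$. So (ii) gives
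$$D(x')=\sum_vx_v(1-e^{-x_v})(\ell(x_v)-b)^2+\int z(\ell(z)-b)^2d\nu^*+o(V).$$
The sum is at least a constant times $\sum_{x_v>1/2}x_v(\ell(x_v)-b)^2$. By (11) and Lemma 9(c) with $k=1,2,3$, the integral is at least a constant times
$$b^2\int z(1-z/y)^2e^{-u_0z}d\nu_P-O(b^2\sqrt\Psi).$$
The first term here is at least a constant times $\sum_{x_v\le1/2}x_vb^2$, and $\ell(x_v)=0$ for these symbols. Thus $D(x)\lesssim D(x')+o(V)$.

The rescaling changes $\ell(z)$ by $O(|\beta|(z\vee1)^{\alpha-1})$, so $D(x')\lesssim D(x'')+W/\rho$. For $\rho_0$ and $N$ large in terms of $\kappa$, we conclude that $D(x'')\gtrsim\kappa^2V$.

**Step 4: a tilt removes the error term.** Now let $b=\ell(y)$, with $y\geq1$, be the minimiser in $D(x'')$. Let $s=R/\sqrt{D(x'')}$ for a constant $R$. Replace each entry $z$ of $x''$ by
$$z\big(1-s(\ell(z)-b)\big).$$
The total remains $N$.

By (4) and (iv), all entries have $s[\ell(z)+(z\vee1)^{\alpha-1}]=o(1)$ for fixed $R$ and $\kappa$. For large $N$, each factor therefore lies in $[1/2,3/2]$. Moreover, every $z'$ between the old and the new value satisfies $|\ell(z')-\ell(z)|\le|\ell(z)-b|/2$.

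When $\ell(z')\neq b$, the difference $g'(y)-g'(z')$ has the sign of $\ell(z')-b$ and at least its magnitude. So the change increases $g(z)-g'(y)z$ by at least $\frac s2z(\ell(z)-b)^2$. Summing over entries, $G$ increases by at least
$$\tfrac12sD(x'')=\tfrac12R\sqrt{D(x'')}.$$
By Step 3, a large $R=R(\alpha,\kappa)$ makes this exceed the error in (10). Every tilted list then has $G\ge\tilde U$. Reversing the sign of $s$ decreases $G$ by at least the same amount, which is what the lower endpoint needs.

The $\chi^2$-divergence of the tilted distribution from $x''/N$ equals $R^2/N$. By Pinsker's inequality, the laws of $\lfloor cN\rfloor$ draws differ by at most $0.05$ for small $c\le t/2$. With Step 2, the tilted prior mimics $P$. Hence $U\le G^+_{cN}(P)$, and likewise $L\ge G^-_{cN}(P)$.

**Step 5: the case $\rho<\rho_0$.** Here the constants may depend on $\rho_0$. We have $\sum x_v^2\lesssim1$, so $D(x)\lesssim1$ and $V\asymp W\asymp N$. In particular, $P$ is not $\kappa$-spread for large $N$.

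Any $Q$ with $\sum q_v^2\lesssim N^{-2}$ mimics $P$ for $cN$ draws when $c$ is small, because both samples are free of repeats with probability at least $0.95$. The uniform distribution is such a $Q$, since $1/S\le\sum p_v^2$. It maximises $G$, so $U\le G^+_{cN}(P)$ by clipping.

For the lower endpoint, take one list $x'$ in $\mathcal E$, built from the second measure of Lemma 9. It satisfies
$$G(x')\le\tilde L+O(\sqrt W),\qquad\sum x_v'^2\lesssim1,\qquad\Big|\sum x'_v-N\Big|\lesssim1.$$
If its total is below $N$, add the deficit to one entry. Otherwise scale the list down to total $N$. Either operation increases $G$ by at most $O(1)$, because on bounded intervals $g$ is bounded and $g'$ is bounded below. After division by $N$, the result is a distribution $Q$ with $\sum q_v^2\lesssim N^{-2}$. Therefore $G^-_{cN}(P)\le L+Cw_N(P)/\sqrt N$. ∎
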